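# THE PRICE OF UNKNOWN WEIGHTS FOR DETERMINISTIC FIRST-ORDER METHODS IN SMOOTH CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract** Conjugate gradient and other descent methods for vector optimization are attractive because they need no weights for the objectives. We determine what it costs to do without weights. Consider a convex problem with $m$ objectives and $L$-Lipschitz gradients, whose starting point lies within distance $R$ of some weak Pareto optimal point. If the weights of that point are known, an $\varepsilon$-critical point can be found with $O((LR/\varepsilon)^{1/2})$ evaluations of the objectives and their Jacobian. We prove that, when they are unknown, the optimal number of evaluations has order $(LR/\varepsilon)^{6/7}$ for $m=2$ and order $LR/\varepsilon$ for every $m\ge3$. If the output must be no worse than the starting point, as in descent conjugate gradient methods, the order is $LR/\varepsilon$ for every $m\ge2$. These are worst-case bounds for deterministic methods that know $L$ and $R$, with no restriction on the number of variables. They hold for every ordering cone, and the upper and lower bounds match up to constants depending on the cone and its normalization.

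**MSC:** 90C29; 90C25; 90C60; 68Q25

**Keywords:** Vector optimization; oracle complexity; scalarization; descent method; conjugate gradient method

## 1. Introduction

Descent methods solve a vector optimization problem (VOP) without asking the user to weigh the objectives. This paper measures the cost of that convenience. We consider

$$\text{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The ordering cone $Q\subset\mathbb R^m$ is closed, convex and pointed, and has interior points. We write $a\preccurlyeq_Q b$ when $b-a\in Q$.

Let $Q^*$ be the positive polar cone of $Q$. Fix a compact set $C\subset Q^*\setminus\{0\}$ such that $\Lambda:=\operatorname{conv}C$ generates $Q^*$. We call the elements $p\in\Lambda$ *weights* and put $f_p:=\langle p,F\rangle$. In multiobjective optimization, $Q=\mathbb R^m_+$ and $C$ is the canonical basis. The steepest descent direction $u(z)$ of Drummond and Svaiter [2] minimizes $\max_{p\in C}\langle p,JF(z)d\rangle+\frac12\|d\|^2$ over $d$. By minimax duality,

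$$\|u(z)\|=\min_{p\in\Lambda}\|\nabla f_p(z)\|. \tag{1.2}$$

A point $z$ is *$Q$-critical* if $u(z)=0$, and *$\varepsilon$-critical* if $\|u(z)\|\le\varepsilon$.

Lucambio Pérez and Prudente [9] introduced conjugate gradient (CG) methods for (1.1), and recently analysed the unscaled Fletcher–Reeves and Dai–Yuan methods in [10]. Yahaya, Arzuka and Isyaku [19], following Zhang, Zhou and Li [20], proposed modified iterations

$$z_{k+1}=z_k+\alpha_kd_k,\qquad d_k=\ell_ku(z_k)+\beta_kd_{k-1}, \tag{1.3}$$

with Wolfe step sizes. They argue that such methods are preferable to scalarization because good weights are hard to find. They also report that their modification did not improve the evaluation counts. This raises a question about all choices of $\ell_k$ and $\beta_k$, and about all other methods as well: *can a method that is given no weights be as fast as one that is given the best weights?*

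**Definition 1.1.** A problem with starting point $z_1$ belongs to the class $\mathcal F(L,R)$ if

- (i) $f_p$ is convex with an $L$-Lipschitz gradient for every $p\in C$;
- (ii) there is a $Q$-critical point $z^*$ with $\|z^*-z_1\|\le R$.

For $m=1$ this is the standard class of smooth convex optimization. In general, (ii) says that some weighted sum has a minimizer near $z_1$, without saying which one.

**Definition 1.2.** A *call* at $z$ returns $F(z)$ and $JF(z)$. A *method* is a deterministic rule that knows $n,Q,C,L,R,z_1$ and chooses each call, and then an output, from the earlier answers. Let $\mathcal N(\varepsilon)$ be the least $N$ such that, for every $n$, some method with at most $N$ calls outputs an $\varepsilon$-critical point on all of $\mathcal F(L,R)$. Define $\mathcal N^{\downarrow}(\varepsilon)$ in the same way, requiring in addition that the output $z$ satisfy $F(z)\preccurlyeq_QF(z_1)$.

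**Theorem 1.3.** *Let $K=LR/\varepsilon$. As $K\to\infty$, with constants depending only on $Q$ and $C$,*

$$\mathcal N(\varepsilon)=\begin{cases}\Theta(K^{1/2}),&m=1,\\ \Theta(K^{6/7}),&m=2,\\ \Theta(K),&m\ge3,\end{cases}\qquad\text{and}\qquad \mathcal N^{\downarrow}(\varepsilon)=\Theta(K)\quad\text{for } m\ge2.$$

The case $m=1$ is known. The lower bound is due to Nemirovsky [11], and the upper bound combines Nesterov's method with that of Kim and Fessler [7]; see [15]. The same upper bound holds for any $m$ when the weights of $z^*$ are given. Thus unknown weights square the complexity as soon as there are three objectives. With two objectives part of the loss can be avoided, but only by methods whose output may be worse than $z_1$ in some objective.

Earlier complexity results do not decide the question. The analysis of steepest descent by Fliege, Vaz and Vicente [4] yields $O(K^2)$ on $\mathcal F(L,R)$. The accelerated method of Tanabe, Fukuda and Yamashita [18] reduces a merit function at the rate $O(1/N^2)$. Its constant measures the distance needed to reach *every* weak Pareto value below $F(z_1)$, which $R$ does not control.

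The closest work is that of Sampaio [17], who studies the measure (1.2) and the distance to the Pareto set. He proves lower bounds of order $1/N^2$ and $1/N$ for two classes of methods with prescheduled coefficients. For adaptive methods he obtains order $1/N$ under a bound on an initial function gap, using [1]. His upper bounds come from a fixed weighted sum, and his hard problems are lifted scalar problems. On such problems any weighted sum is as good as any other, so they cannot show that $\mathcal N(\varepsilon)$ exceeds order $K^{1/2}$.

Our $O(K)$ upper bound adapts the technique of Kim and Fessler [7] and of Lee, Park and Ryu [8]. The main contributions are the $O(K^{6/7})$ method and the lower bounds for $m\ge2$.

Section 2 collects the tools. Section 3 presents the methods and their convergence rates. Section 4 constructs the test problems that prove the lower bounds, and Section 5 contains closing remarks.

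## 2. Preliminaries

**Definition 2.1.** A point $\bar z$ is *Pareto optimal* if no $z$ satisfies $F(z)\preccurlyeq_QF(\bar z)$ and $F(z)\ne F(\bar z)$. It is *weak Pareto optimal* if no $z$ satisfies $F(\bar z)-F(z)\in\operatorname{int}Q$.

Under Definition 1.1(i), the weak Pareto optimal points are the $Q$-critical points, that is, the minimizers of the functions $f_p$ with $p\in\Lambda$. A minimizer of $\langle p,F\rangle$ with $p\in\operatorname{int}Q^*$ is Pareto optimal.

As in the vector Wolfe conditions [9], fix $e\in\operatorname{int}Q$ with $\langle p,e\rangle\le1$ on $C$, and put

$$\nu:=\min_{p\in C}\langle p,e\rangle>0 .$$

In multiobjective optimization we take $e=(1,\dots,1)^T$, so that $\nu=1$.

Replacing $F$ by $F(z_1+R\,\cdot)/(LR^2)$ divides $\|u\|$ by $LR$. **In all algorithms, lemmas and proofs we therefore take $L=R=1$ and $z_1=0$.**

**Definition 2.2.** A *max-type function* has the form

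$$\varphi(x)=\max_{\lambda\in\Gamma}\{f_\lambda(x)+\omega(\lambda)\}.$$

Here $\Gamma$ is a compact convex subset of a Euclidean space, and $\omega$ is continuous and concave. The functions $f_\lambda$ depend affinely on $\lambda$ and are convex with $1$-Lipschitz gradients. The *step data* $(\lambda,g,l)$ of $\varphi$ at $y$ consist of a maximizer $\lambda$ of $f_\lambda(y)+\omega(\lambda)-\frac12\|\nabla f_\lambda(y)\|^2$, the vector $g=\nabla f_\lambda(y)$, and the affine function

$$l(x)=f_\lambda(y)+\omega(\lambda)+\langle g,x-y\rangle .$$

For every max-type function used below, the step data cost one call. The vector $g$ is Nesterov's gradient mapping [13, Section 2.3]. The next two lemmas are standard, and we prove them in the form we need.

**Lemma 2.3.** *Let $(\lambda,g,l)$ be the step data at $y$, and let $y^+=y-g$. Then:*

*(a) $l\le f_\lambda+\omega(\lambda)\le\varphi$ and $\varphi(y^+)\le l(y)-\frac12\|g\|^2$;*

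*(b) $\varphi(x)-\varphi(y^+)\ge\langle g,x-y^+\rangle-\frac12\|g\|^2$ for all $x$;*

*(c) $\|\nabla f_\lambda(y^+)\|\le\|g\|$.*

*Proof.* The first part of (a) follows from convexity. The optimality of $\lambda$ and the concavity of $\omega$ give, for all $\mu\in\Gamma$,

$$f_\mu(y)+\omega(\mu)-\langle g,\nabla f_\mu(y)\rangle\le l(y)-\|g\|^2 .$$

Since $f_\mu(y^+)\le f_\mu(y)-\langle g,\nabla f_\mu(y)\rangle+\frac12\|g\|^2$, the second part follows. Part (b) follows from (a) and $\varphi(x)\ge l(y)+\langle g,x-y\rangle$.

For (c), put $g'=\nabla f_\lambda(y^+)$. Cocoercivity of $\nabla f_\lambda$ gives $\langle g-g',g\rangle\ge\|g-g'\|^2$, that is, $\|g'\|^2\le\langle g,g'\rangle$. ∎

The *accelerated run on $\varphi$ from $c$* is Nesterov's method in the following form. Set $A_0=0$ and $x_0=v_0=c$. For $k\ge1$, let $a_k>0$ solve $a_k^2=A_{k-1}+a_k=:A_k$, and put

$$y_k=\frac{A_{k-1}x_{k-1}+a_kv_{k-1}}{A_k},\qquad x_k=y_k-g_k,\qquad v_k=v_{k-1}-a_kg_k,\qquad c_k=\frac{c+v_k}{2},$$

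where $(\lambda_k,g_k,l_k)$ are the step data at $y_k$. Let $(\bar\lambda_k,\bar g_k,\bar l_k)$ be the average of the first $k$ step data with coefficients $a_i/A_k$. We use $c_k$ as an inexact proximal point of $c$, in the spirit of [6].

**Lemma 2.4.** *For every $k\ge1$:*

*(a) $k^2/4\le A_k\le2A_{k-1}+1$, $\ x_k\in\operatorname{conv}\{v_1,\dots,v_k\}$, and $A_k\bar g_k=2(c-c_k)$;*

*(b) $\bar l_k\le f_{\bar\lambda_k}+\omega(\bar\lambda_k)\le\varphi$ and $\varphi(x_k)\le\bar l_k(c_k)$.*

*Proof.* From $A_k-A_{k-1}=\sqrt{A_k}$ we get $\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac12$ and $A_k-A_{k-1}\le\frac12(A_k+1)$. Also $A_kx_k=A_{k-1}x_{k-1}+a_kv_k$ and $v_k=c-A_k\bar g_k$. This proves (a).

The first part of (b) follows from Lemma 2.3(a) and the concavity of $\omega$. Let $\Psi_k$ be the minimum of $\sum_{i\le k}a_il_i(x)+\frac12\|x-c\|^2$, which is attained at $v_k$. Then $\Psi_0=0$. If $\Psi_{k-1}\ge A_{k-1}\varphi(x_{k-1})$, then $\varphi\ge l_k$ gives

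$$\Psi_k=\Psi_{k-1}+a_kl_k(v_{k-1})-\tfrac12a_k^2\|g_k\|^2\ge A_k\big(l_k(y_k)-\tfrac12\|g_k\|^2\big)\ge A_k\varphi(x_k).$$

Finally, $\Psi_k=A_k\bar l_k(c)-\frac12A_k^2\|\bar g_k\|^2=A_k\bar l_k(c_k)$. ∎

The lower bounds use the following classical properties of the Moreau envelope.

**Lemma 2.5** (see [16, Section 31]). *Let $G$ be a closed proper convex function, and let $g(z)=\min_{x}\{G(x)+\frac12\|z-x\|^2\}$. Then $g$ is convex with a $1$-Lipschitz gradient. Every $z$ has a unique decomposition $z=x+s$ with $s\in\partial G(x)$, and then $g(z)=G(x)+\frac12\|s\|^2$ and $\nabla g(z)=s$.*

## 3. Convergence analysis

Throughout this section the problem belongs to $\mathcal F(L,R)$. We begin with a variant of the method of [8], written for max-type functions.

**Algorithm 1: Gradient reduction scheme**

**Step 0:** Let a max-type function $\varphi$, a point $x_0$ and an integer $N\ge1$ be given. Set $S_0=0$ and $k=1$.

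**Step 1:** With $q=N+6-k$, set

$$\gamma_k=\frac{q(q+1)(q-4)}2,\qquad b_k=\frac{2}{(q-1)q(q+1)},\qquad y_k=x_{k-1}-\gamma_kS_{k-1}.$$

**Step 2:** Compute the step data $(\lambda_k,g_k,l_k)$ at $y_k$. Set $x_k=y_k-g_k$ and $S_k=S_{k-1}+b_kg_k$.

**Step 3:** If $k=N$, return $x_N$. Otherwise increase $k$ by one and go to Step 1.

**Lemma 3.1.** *Algorithm 1 satisfies*

$$\|\nabla f_{\lambda_N}(x_N)\|^2\le\frac{140\,\big(\varphi(x_0)-\varphi(x_N)\big)}{(N+5)(N+6)} .$$

*In particular, $\varphi(x_N)\le\varphi(x_0)$.*

*Proof.* With $q=N+6-k$, put $B_k=1/(q(q+1))$ and $P_k=(q-1)q(q+1)(q-6)/8$. Direct calculation gives

$$b_k=B_{k+1}-B_k,\quad \gamma_k=P_{k-1}-P_k,\quad B_k\gamma_k-1=2P_kb_k,\quad B_k-\tfrac12B_{k+1}-P_kb_k^2=\tfrac34b_k. \tag{3.1}$$

Apply Lemma 2.3(b) at $y_k$ twice: with $x=x_{k-1}$ and multiplier $B_k$, and with $x=x_N$ and multiplier $b_k$. Sum over $k=1,\dots,N$. Writing $s_k=x_{k-1}-x_k=g_k+\gamma_kS_{k-1}$ and using $x_N-x_k=-\sum_{j>k}s_j$, we obtain

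$$B_1\big(\varphi(x_0)-\varphi(x_N)\big)\ge\sum_{k=1}^N\Big(\langle B_kg_k-S_{k-1},s_k\rangle-\tfrac12B_{k+1}\|g_k\|^2\Big).$$

By (3.1), the $k$-th summand equals $P_k\|S_k\|^2-P_{k-1}\|S_{k-1}\|^2+\frac34b_k\|g_k\|^2$. Since $S_0=0$ and $P_N=0$, the sum is at least $\frac34b_N\|g_N\|^2=\|g_N\|^2/140$. Lemma 2.3(c) completes the proof. ∎

**Theorem 3.2.** *For every $m$ and $N\ge1$, there is a method with $N$ calls whose output $z$ satisfies $F(z)\preccurlyeq_QF(z_1)$ and $\|u(z)\|\le9LR/N$ on $\mathcal F(L,R)$.*

*Proof.* Apply Algorithm 1 to $\varphi(x)=\max_{p\in\Lambda}\{f_p(x)-f_p(0)\}$ with $x_0=0$. Its first call supplies $F(0)$. Let $p^*\in\Lambda$ satisfy $\nabla f_{p^*}(z^*)=0$. Then $\varphi(0)=0$ and $\varphi\ge f_{p^*}(z^*)-f_{p^*}(0)\ge-\frac12$.

Lemma 3.1 and (1.2) give $\|u(x_N)\|^2\le70/N^2$ and $\varphi(x_N)\le0$. The last inequality means $F(x_N)\preccurlyeq_QF(0)$. ∎

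For the rest of this section let $m=2$. The set $C$ meets both extreme rays of $Q^*$, so $\Lambda$ contains a segment that meets every ray of $Q^*$. Some $p^*$ on this segment satisfies $\nabla f_{p^*}(z^*)=0$, and hence $\|\nabla f_{p^*}(0)\|\le1$.

One call at $0$ determines the subsegment on which $\|\nabla f_p(0)\|\le1$. It also lets us assume $F(0)=0$. Parametrize the subsegment affinely by $\lambda\in[0,1]$, and write $f_\lambda=(1-\lambda)f_0+\lambda f_1$ for the corresponding functions. Let $\lambda^*$ correspond to $p^*$. Note that $-1\le f_i(z^*)\le\frac32$ for $i=0,1$.

For $t\in\mathbb R$ define

$$H_t(x,\lambda)=f_\lambda(x)+t\lambda-\tfrac12\lambda^2,\qquad \varphi_t(x)=\max_{0\le\lambda\le1}H_t(x,\lambda),$$

and put $t^*=\lambda^*-f_1(z^*)+f_0(z^*)\in[-\frac52,\frac72]$. The quadratic term is Nesterov's smoothing [14]. As in Dudley's approximation of convex bodies [3], it makes a grid of spacing $s$ accurate to order $s^2$.

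**Lemma 3.3.** *For all $x\in\mathbb R^n$, $t,t'\in\mathbb R$ and $\lambda\in[0,1]$:*

*(a) $\varphi_t(z^*)\le\varphi_t(x)+\frac12(t-t^*)^2$;*

*(b) $\varphi_{t'}(x)-H_{t'}(x,\lambda)\le2\big(\varphi_t(x)-H_t(x,\lambda)\big)+(t'-t)^2$.*

*Proof.* (a) Since $z^*$ minimizes $f_{\lambda^*}$, we have $\varphi_t(x)\ge H_t(z^*,\lambda^*)$. For every $\mu\in[0,1]$,

$$H_t(z^*,\mu)-H_t(z^*,\lambda^*)=(\mu-\lambda^*)(t-t^*)-\tfrac12(\mu-\lambda^*)^2\le\tfrac12(t-t^*)^2 .$$

(b) For every $\mu\in[0,1]$,

$$2\varphi_t(x)\ge2H_t\big(x,\tfrac{\lambda+\mu}2\big)=H_t(x,\lambda)+H_t(x,\mu)+\tfrac14(\mu-\lambda)^2 .$$

Therefore

$$H_{t'}(x,\mu)-H_{t'}(x,\lambda)\le2\big(\varphi_t(x)-H_t(x,\lambda)\big)+(t'-t)(\mu-\lambda)-\tfrac14(\mu-\lambda)^2 .$$

The last two terms sum to at most $(t'-t)^2$. ∎

**Algorithm 2: Window scheme for two objectives**

**Step 0:** Let an integer $r\ge1$ be given, and make the call at $0$ described above. Split the grid $\{-4+ir^{-3}:1\le i\le8r^3\}$ into $8r$ *windows* of $r^2$ consecutive points. Let $t$ be the first grid point.

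**Step 1:** If $t$ is the first point of its window, set $c=0$, $X=0$ and $W=0$.

**Step 2:** Start the accelerated run on $\varphi_t$ from $c$. After each step $k$, test whether

$$\|c_k\|^2\le\|c\|^2+r^{-6}A_k+1. \tag{3.2}$$

If the test fails, end the run and set $j=k-1$. If it holds and $W+A_k\ge r^8$, end the run and set $j=k$. Otherwise continue the run.

**Step 3:** If $j\ge1$, *accept* step $j$ by setting $c\leftarrow c_j$, $X\leftarrow X+A_jx_j$ and $W\leftarrow W+A_j$. Then, if $W<r^8$, move $t$ to the next grid point and go to Step 1.

**Step 4:** Put $\hat x=X/W$ and $\hat g=-2c/W$. Return the output of Algorithm 1 applied to $\varphi_t-\langle\hat g,\cdot\rangle$, with $x_0=\hat x$ and $N=45r^6$.

**Remark 3.4.**

- The vector $c$ accumulates gradients of different scalarizations, and (3.2) lets its squared norm grow only additively. Additive growth of a squared norm is also the mechanism behind the modified Fletcher–Reeves analysis in [20].
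- Algorithm 2 need not locate $t^*$. It finds a small vector $\hat g$ such that $\hat x$ nearly minimizes some tilted function $\varphi_t-\langle\hat g,\cdot\rangle$. Step 4 converts this into a nearly critical point.
- Besides the current Jacobian, both algorithms store only a fixed number of vectors.

**Theorem 3.5.** *Let $m=2$. On $\mathcal F(L,R)$, Algorithm 2 makes at most $82r^6$ calls and returns a point $z$ with*

$$\|u(z)\|\le8LR\,r^{-7}.$$

*Proof.* **Step 4 is reached.** Some grid point $t$ satisfies $|t-t^*|\le r^{-3}$. Suppose that the algorithm arrives there. Whatever the vector $c$, Lemmas 2.4(b) and 3.3(a) give

$$\bar l_k(z^*)\le\varphi_t(z^*)\le\varphi_t(x_k)+r^{-6}\le\bar l_k(c_k)+r^{-6}.$$

By Lemma 2.4(a), this means $2\langle c-c_k,z^*-c_k\rangle\le r^{-6}A_k$. Since $\|z^*\|\le1$,

$$\begin{aligned}\|c_k\|^2-\|c\|^2&=-2\langle c-c_k,c_k\rangle-\|c-c_k\|^2\\&\le r^{-6}A_k+2\|c-c_k\|-\|c-c_k\|^2\le r^{-6}A_k+1 .\end{aligned}$$

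Thus (3.2) never fails at this grid point. As $A_k\to\infty$, the algorithm reaches Step 4 there at the latest.

**The number of calls.** Whenever step $k$ of a run is executed, $W+A_{k-1}<r^8$. Lemma 2.4(a) then gives

$$W+A_k\le3r^8. \tag{3.3}$$

A run uses at most $j+1\le2\sqrt{A_j}+1$ calls. By (3.3) and the Cauchy–Schwarz inequality, a window uses at most $2\sqrt{r^2\cdot3r^8}+r^2\le\frac92r^5$ calls. The total is at most $1+36r^6+45r^6\le82r^6$.

**Bounds in the last window.** Summing (3.2) over the window and using (3.3), we see that every $c_k$ that passed the test satisfies $\|c_k\|^2\le3r^2+r^2$. Hence $\|c_k\|\le2r$ and $\|v_k\|=\|2c_k-c\|\le6r$.

Label the accepted steps of the last window by $i$; there are at most $r^2$ of them. Denote their values of $t,A_j,x_j,c_j,\bar\lambda_j,\bar g_j,\bar l_j$ by $t^i,A^i,x^i,c^i,\lambda^i,g^i,l^i$. Lemma 2.4(a) gives

$$\|x^i\|\le6r,\qquad\|\hat x\|\le6r,\qquad A^i\|g^i\|\le8r,\qquad\sum_i\frac{A^i}Wg^i=\hat g,\qquad\|\hat g\|\le4r^{-7}. \tag{3.4}$$

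Here the sum telescopes because the window starts with $c=0$. By Lemma 2.4(b),

$$\varphi_{t^i}(x^i)-l^i(x^i)\le\langle g^i,c^i-x^i\rangle\le8r\|g^i\|. \tag{3.5}$$

**The point $\hat x$ nearly minimizes the tilted function.** Let $t$ be the final grid point, so that $|t-t^i|\le1/r$. Since $l^i\le H_{t^i}(\cdot,\lambda^i)$, the affine function $\tilde l^i:=l^i+(t-t^i)\lambda^i$ satisfies $\tilde l^i\le H_t(\cdot,\lambda^i)\le\varphi_t$. Lemma 3.3(b) and (3.5) give

$$\begin{aligned}\varphi_t(x^i)-\tilde l^i(x^i)&=\big[\varphi_t(x^i)-H_t(x^i,\lambda^i)\big]+\big[H_{t^i}(x^i,\lambda^i)-l^i(x^i)\big]\\&\le2\big[\varphi_{t^i}(x^i)-l^i(x^i)\big]+r^{-2}\le16r\|g^i\|+r^{-2}.\end{aligned}$$

Because $\|\hat x-x^i\|\le12r$, it follows that, for every $x$,

$$\varphi_t(x)\ge\tilde l^i(x)\ge\varphi_t(x^i)+\langle g^i,x-\hat x\rangle-28r\|g^i\|-r^{-2}.$$

Average these inequalities with coefficients $A^i/W$. The convexity of $\varphi_t$, (3.4) and $W\ge r^8$ yield

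$$\varphi_t(x)\ge\varphi_t(\hat x)+\langle\hat g,x-\hat x\rangle-224r^{-4}-r^{-2}.$$

So $\hat x$ minimizes $\varphi_t-\langle\hat g,\cdot\rangle$ to within $225r^{-2}$.

**Conclusion.** The tilted function is of max type, with the family $f_\lambda-\langle\hat g,\cdot\rangle$. By Lemma 3.1, the output $z$ satisfies, for some $\lambda\in[0,1]$,

$$\|\nabla f_\lambda(z)-\hat g\|\le\frac{\sqrt{140\cdot225}}{45\,r^7}\le4r^{-7}.$$

Together with (3.4) and (1.2), this gives $\|u(z)\|\le8r^{-7}$. ∎

## 4. Worst-case test problems

We now show that the rates of Section 3 cannot be improved. We use a resisting oracle [12] and a smoothed maximum of affine functions, as in [5]. The new ingredient is a function on the space of weights that records how far the method has decreased each weighted sum. A Pareto optimal point is then hidden at a weight where this function is small. The auxiliary notation of this section is independent of Section 3.

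Write $z=(t,y)\in\mathbb R^d\times\mathbb R^{n-d}$, where $1\le d\le m-1$.

**Lemma 4.1.** *There is a linear map $B:\mathbb R^d\to\mathbb R^m$ such that, for every convex function $g$ with a $1$-Lipschitz gradient,*

$$F(t,y)=g(t,y)\,e-Bt \tag{4.1}$$

*satisfies Definition 1.1(i) and has the following properties:*

*(a) $\|u(z)\|\ge\nu\|\nabla_yg(z)\|$ for every $z$;*

*(b) if $\nabla g(z^*)=(\xi,0)$ with $\|\xi\|\le1$, then $z^*$ is Pareto optimal;*

*(c) if $F(t,y)\preccurlyeq_QF(0)$, then $\|t\|\le g(0)-g(t,y)$.*

*Proof.* Choose $p_0\in\operatorname{int}Q^*$ with $\langle p_0,e\rangle=1$, and an injective $B$ with $B^Tp_0=0$. Since $\mathbb R^m=e^\perp\oplus\mathbb Rp_0$, the map $B^T$ sends $e^\perp$ onto $\mathbb R^d$. After multiplying $B$ by a large constant, every $\xi$ with $\|\xi\|\le1$ equals $B^Tp$ for some $p\in\operatorname{int}Q^*$ with $\langle p,e\rangle=1$.

For every $p$ we have $\langle p,F\rangle=\langle p,e\rangle g-\langle B^Tp,t\rangle$. This gives Definition 1.1(i) and (a). For the vectors $p$ just chosen, $\langle p,F\rangle=g-\langle\xi,t\rangle$, which gives (b) and (c). ∎

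Fix $T\ge1$, let $n=d+2T$, and consider a method with at most $T-1$ calls. Count its output as a further query, repeated if necessary. There are then exactly $T$ queries $z^k=(t_k,y_k)$, and $z^T$ is the output. By (4.1), it suffices to answer each query with a value and a gradient of $g$.

Fix $M>0$ and put $w=M\sqrt{2T}$. We call $\sigma_k=t_k/2$ the *site* of query $k$. Each query receives a slope $M_k\in(0,M]$, chosen from $\sigma_1,\dots,\sigma_k$ by a rule specified in each theorem.

Before query $k$ we have orthonormal vectors $v_j\in\mathbb R^{2T}$ and affine functions $a_j(t,y)$ with gradients $(\xi_j,M_jv_j)$, for $j<k$. We also have a continuous *depth function* $D_k\ge0$ on $\mathbb R^d$, starting from $D_1=0$. Put

$$\chi_k(t)=\sup_{\xi\in\mathbb R^d}\big\{\langle\xi,t\rangle-\tfrac12\|\xi\|^2-D_k(\xi)\big\}.$$

This function is convex and satisfies $\frac12\|t\|^2-D_k(t)\le\chi_k(t)\le\frac12\|t\|^2$.

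**The resisting oracle at query $k$**

**Step 1:** Choose a unit vector $v_k$ orthogonal to $y_1,\dots,y_k$ and $v_1,\dots,v_{k-1}$. Define

$$G_k(t,y)=\max\big\{a_1(t,y),\dots,a_{k-1}(t,y),\ \chi_k(t)+M_k\langle v_k,y\rangle\big\}$$

if $\langle v_j,y\rangle\le0$ for all $j<k$, and $G_k=+\infty$ otherwise.

**Step 2:** Write $z^k=(\tau_k,\eta_k)+s_k$ with $s_k\in\partial G_k(\tau_k,\eta_k)$, and put $h_k=G_k(\tau_k,\eta_k)$. Answer with the value $h_k+\frac12\|s_k\|^2$ and the gradient $s_k$.

**Step 3:** By the rules of subdifferential calculus, choose $\xi_k\in\partial\chi_k(\tau_k)$ and nonnegative multipliers such that

$$s_k=\sum_{j\le k}\theta_{kj}(\xi_j,M_jv_j)+\sum_{j<k}\zeta_{kj}(0,v_j),\qquad\sum_{j\le k}\theta_{kj}=1. \tag{4.2}$$

Here $\theta_{kj}>0$ only if the $j$-th function attains the maximum at $(\tau_k,\eta_k)$, and $\zeta_{kj}>0$ only if $\langle v_j,\eta_k\rangle=0$.

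**Step 4:** Set

$$a_k(t,y)=\chi_k(\tau_k)+\langle\xi_k,t-\tau_k\rangle+M_k\langle v_k,y\rangle,\qquad\delta_k=\tfrac12\|\tau_k\|^2-h_k,$$

$$E_k(\xi)=\delta_k-\tfrac12\|\xi-\tau_k\|^2,\qquad D_{k+1}=\max\{D_k,E_k\}.$$

The affine function $a_j(\cdot,0)$ has slope $\xi_j$ and lies below $\chi_j\le\frac12\|\cdot\|^2$. Evaluating at $\xi_j$ shows that

$$a_j(t,0)\le\tfrac12\|t\|^2-\tfrac12\|t-\xi_j\|^2\quad\text{for all }t. \tag{4.3}$$

The next lemma says that a query increases the depth only slightly, and only near its site.

**Lemma 4.2.** *For every $k\le T$:*

*(a) $E_k\le D_k+M_k^2$; consequently $D_{T+1}\le w^2/2$ and $\delta_k\le w^2/2$;*

*(b) $\|\xi_k-\sigma_k\|\le\frac32w$, and $E_k(\xi)\le0$ whenever $\|\xi-\sigma_k\|\ge\frac32w$;*

*(c) $\|y_k-\eta_k\|\ge\big(\sum_jM_j^{-2}\big)^{-1/2}$, where the sum runs over all $j\le k$ with $\|\sigma_j-\sigma_k\|\le3w$.*

*Proof.* (a) By (4.2) and the choice of $v_k$,

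$$\langle v_k,\eta_k\rangle=-\theta_{kk}M_k\in[-M_k,0]. \tag{4.4}$$

Hence $h_k\ge\chi_k(\tau_k)-M_k^2\ge\langle\xi,\tau_k\rangle-\frac12\|\xi\|^2-D_k(\xi)-M_k^2$ for all $\xi$. This is $E_k\le D_k+M_k^2$. It follows that $D_{T+1}\le TM^2=w^2/2$ and $\delta_k=E_k(\tau_k)\le w^2/2$.

(b) Suppose $\theta_{kj}>0$. Then $h_k=a_j(\tau_k,\eta_k)\le a_j(\tau_k,0)$, because $\langle v_j,\eta_k\rangle\le0$. By (4.3) and (a),

$$\|\xi_j-\tau_k\|^2\le2\delta_k\le w^2. \tag{4.5}$$

Since $t_k-\tau_k=\sum_j\theta_{kj}\xi_j$, we obtain $\|\sigma_k-\tau_k\|\le w/2$. Also $a_k(\tau_k,0)=\chi_k(\tau_k)\ge\frac12\|\tau_k\|^2-\frac12w^2$, so (4.3) gives $\|\xi_k-\tau_k\|\le w$. These two estimates and $\delta_k\le w^2/2$ prove (b).

(c) If $\theta_{kj}>0$, then (4.5) gives $\|\xi_j-\sigma_k\|\le\frac32w$, and hence $\|\sigma_j-\sigma_k\|\le3w$ by (b). By (4.2), $\|y_k-\eta_k\|^2\ge\sum_j\theta_{kj}^2M_j^2$. Now apply the Cauchy–Schwarz inequality to $\sum_j\theta_{kj}=1$. ∎

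After the last query we are still free to choose the weights of the hidden point.

**Lemma 4.3.** *Let $\xi^*\in\mathbb R^d$ and $D^*=D_{T+1}(\xi^*)$. There is a convex function $g$ with a $1$-Lipschitz gradient that agrees with all $T$ answers and has the following properties:*

*(a) $\nabla g(z^*)=(\xi^*,0)$ at a point $z^*$ with*

$$\|z^*\|^2=4\|\xi^*\|^2+\sum_{j=1}^TM_j^{-2}\big(D^*-\tfrac12\|\xi^*-\xi_j\|^2\big)_+^2, \tag{4.6}$$

*where $x_+=\max\{x,0\}$;*

*(b) $g(0)\le0$ and $g\ge-w^2/2$;*

*(c) $g-\langle\xi,t\rangle$ attains its minimum for every $\xi\in\mathbb R^d$.*

*Proof.* Put $a_*(t)=\langle\xi^*,t\rangle-\frac12\|\xi^*\|^2-D^*$ and $G_0(t)=\max\{a_*(t),\frac12\|t\|^2-\frac12w^2\}$. Define

$$G(t,y)=\max\{G_0(t),a_1(t,y),\dots,a_T(t,y)\}$$

if $\langle v_j,y\rangle\le0$ for all $j\le T$, and $G=+\infty$ otherwise. Let $g$ be the Moreau envelope of $G$.

We first check the answers. Fix $k$. By (4.2), $\eta_k$ lies in the span of $y_k,v_1,\dots,v_k$, so $\langle v_j,\eta_k\rangle=0$ for $j>k$. With (4.4), this shows that $G(\tau_k,\eta_k)$ is finite.

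For $k<j\le T+1$, the inequality $D_j\ge E_k$ gives $\chi_j(\tau_k)\le h_k$. Thus $a_j(\tau_k,\eta_k)\le h_k$ for $k<j\le T$. Moreover $G_0(\tau_k)\le h_k$, because $a_*\le\chi_{T+1}$ and $\delta_k\le w^2/2$. Finally, $\max_{j\le k}a_j(\tau_k,\eta_k)=h_k$.

Therefore $G(\tau_k,\eta_k)=h_k$, and (4.2) shows that $s_k\in\partial G(\tau_k,\eta_k)$. By Lemma 2.5, the $k$-th answer is correct for $g$.

(a) Set $y^*=-\sum_jM_j^{-1}\big(D^*-\frac12\|\xi^*-\xi_j\|^2\big)_+v_j$. By (4.3),

$$a_j(\xi^*,y^*)\le\tfrac12\|\xi^*\|^2-D^*=a_*(\xi^*)\quad\text{for all }j.$$

Since $D^*\le w^2/2$, it follows that $G(\xi^*,y^*)=a_*(\xi^*)$. As $G\ge a_*$ everywhere, $(\xi^*,0)\in\partial G(\xi^*,y^*)$. Lemma 2.5 gives (a) with $z^*=(2\xi^*,y^*)$.

(b) We have $g(0)\le G(0)\le0$ and $\inf g=\inf G\ge-w^2/2$.

(c) Let $\bar t$ minimize the coercive function $G_0-\langle\xi,\cdot\rangle$. If all $\langle v_j,\bar y\rangle$ are sufficiently negative, then $G(\bar t,\bar y)=G_0(\bar t)$, so $(\xi,0)\in\partial G(\bar t,\bar y)$. Hence $(\xi,0)$ is a value of $\nabla g$. ∎

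Since the method is deterministic, it makes the same queries on the problem (4.1) built from this $g$. Its output satisfies

$$\|u(z^T)\|\ge\nu\|y_T-\eta_T\|. \tag{4.7}$$

If the right-hand side of (4.6) is at most $1$, the problem belongs to $\mathcal F(1,1)$ by Lemma 4.1(b). It remains to choose the slopes and $\xi^*$.

**Theorem 4.4.** *Let $m\ge3$ and $n=2T+2$. For every method with fewer than $T$ calls, there is a problem in $\mathcal F(L,R)$ on which its output $z$ satisfies*

$$\|u(z)\|\ge\frac{\nu LR}{3T}.$$

*Proof.* Take $d=2$ and $M_k=M=1/(3\sqrt T)$ for all $k$. If $D_k(\xi)=0<D_{k+1}(\xi)$, then $0<E_k(\xi)\le M^2$ by Lemma 4.2(a). Such points satisfy

$$2(\delta_k-M^2)\le\|\xi-\tau_k\|^2<2\delta_k .$$

This planar region has area at most $2\pi M^2$, whatever the value of $\delta_k$. Hence $\{D_{T+1}>0\}$ has area at most $2\pi/9<\pi/4$.

There is therefore a point $\xi^*$ with $\|\xi^*\|\le\frac12$ and $D^*=0$, and (4.6) gives $\|z^*\|\le1$. By (4.7) and Lemma 4.2(c), $\|u(z^T)\|\ge\nu M/\sqrt T=\nu/(3T)$. ∎

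On a line, a query can cover an interval of length of order $M$, so this argument is no longer sharp. We use two different slopes and allow $D^*>0$.

**Theorem 4.5.** *Let $m=2$, let $r\ge1$ be an integer, and let $n=2r^6+1$. For every method with fewer than $r^6$ calls, there is a problem in $\mathcal F(L,R)$ on which its output $z$ satisfies*

$$\|u(z)\|\ge\frac{\nu LR}{71\,r^7}.$$

*Proof.* Take $d=1$, $T=r^6$, $b=1/25$ and

$$M^2=\frac{b^2}{2r^8},\qquad w=\frac br,\qquad\mu^2=\frac{b^2}{2r^9},\qquad\gamma=\frac{b^2}{r^6}.$$

Then $\mu\le M$ and $\mu^2\le\gamma$. Partition $\mathbb R$ into half-open bins of length $3w$. Call a query *light* if it is among the first $r^5$ queries with site in its bin, and *heavy* otherwise. Set $M_k=\mu$ for light queries and $M_k=M$ for heavy ones.

The sites within $3w$ of $\sigma_T$ lie in three bins. The sum in Lemma 4.2(c) is therefore at most

$$3r^5\mu^{-2}+r^6M^{-2}=5000\,r^{14}<(71r^7)^2 .$$

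By (4.7), this gives the asserted inequality. We now find $\xi^*$ by excluding three small sets.

First, at most $r$ bins contain a heavy site. Let $Z_1$ be the union of these bins and their neighbours. Its measure is at most $9wr=9b$. A point $\xi\notin Z_1$ is at distance at least $3w$ from every heavy site. By Lemma 4.2(b), every heavy $k$ then satisfies

$$D_{k+1}(\xi)=D_k(\xi)\qquad\text{and}\qquad|\xi-\xi_k|>w. \tag{4.8}$$

Second, let $k$ be light. By Lemma 4.2(a), the difference $\min\{D_{k+1},\gamma\}-\min\{D_k,\gamma\}$ is at most $\mu^2$. It vanishes unless $D_k<\gamma$ and $D_k<E_k$, which forces $0<E_k<2\gamma$. The set $\{0<E_k<2\gamma\}$ has measure

$$2\Big(\sqrt{(2\delta_k)_+}-\sqrt{(2\delta_k-4\gamma)_+}\Big)\le4\sqrt\gamma .$$

Summing over $k$ and using (4.8), we get

$$\int_{\mathbb R\setminus Z_1}\min\{D_{T+1},\gamma\}\,d\xi\le4T\mu^2\sqrt\gamma .$$

So $Z_2=\{\xi\notin Z_1:D_{T+1}(\xi)\ge\gamma\}$ has measure at most $4T\mu^2/\sqrt\gamma=2b$.

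Third, let $Y(\xi)=\mu^{-2}\sum_{j\le T}\big(\gamma-\frac12(\xi-\xi_j)^2\big)_+^2$. Then

$$\int_{\mathbb R}Y\,d\xi\le T\mu^{-2}\gamma^2\cdot2\sqrt{2\gamma}<6b^3 .$$

So $Z_3=\{Y>\frac12\}$ has measure at most $12b^3$.

Since $11b+12b^3<\frac12$, some $\xi^*\in[-\frac14,\frac14]$ lies outside $Z_1\cup Z_2\cup Z_3$. The heavy terms of (4.6) vanish by (4.8) and $D^*\le w^2/2$. The light terms sum to at most $Y(\xi^*)\le\frac12$, because $D^*<\gamma$. Thus $\|z^*\|^2\le\frac34$. ∎

**Theorem 4.6.** *Let $m\ge2$ and $n=2T+1$. Consider a method with fewer than $T$ calls whose output $z$ satisfies $F(z)\preccurlyeq_QF(z_1)$ on all of $\mathcal F(L,R)$. On some problem in this class,*

$$\|u(z)\|\ge\frac{\nu LR}{40\,T}.$$

*Proof.* Take $d=1$, $w=1/28$ and $M=w/\sqrt{2T}$. Set $M_k=M$ if $|\sigma_k|\le4w$, and $M_k=M/T$ otherwise. Let $\xi^*=\frac14=7w$.

As in (4.8), the queries with $|\sigma_k|\le4w$ contribute neither to $D^*$ nor to the sum in (4.6). Hence $D^*\le M^2/T$, and $\|z^*\|^2\le\frac14+TM^2<1$. The problem thus belongs to $\mathcal F(1,1)$, so $F(z^T)\preccurlyeq_QF(0)$.

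Lemmas 4.1(c) and 4.3(b) give $|t_T|\le w^2/2$, and so $|\sigma_T|\le w$. For $k=T$, every index in the sum of Lemma 4.2(c) therefore has $M_j=M$. By (4.7),

$$\|u(z^T)\|\ge\frac{\nu M}{\sqrt T}=\frac{\nu}{28\sqrt2\,T}\ge\frac\nu{40T}.\qquad∎$$

*Proof of Theorem 1.3.* The case $m=1$ is the known result [7, 11, 15]. Theorem 3.2 gives $\mathcal N(\varepsilon)\le\mathcal N^\downarrow(\varepsilon)\le\lceil9K\rceil$. Theorem 4.4 gives $\mathcal N(\varepsilon)\ge\nu K/3-1$ for $m\ge3$, and Theorem 4.6 gives $\mathcal N^\downarrow(\varepsilon)\ge\nu K/40-1$ for $m\ge2$.

For $m=2$, Theorem 3.5 with $r=\lceil(8K)^{1/7}\rceil$ gives $\mathcal N(\varepsilon)=O(K^{6/7})$. Theorem 4.5, with the largest integer $r$ such that $71r^7<\nu K$, gives $\mathcal N(\varepsilon)\ge r^6=\Omega(K^{6/7})$. ∎

**Remark 4.7.**

- In all these test problems the nearby point $z^*$ is Pareto optimal, and every weighted sum has a minimizer by Lemma 4.3(c). In the multiobjective case the objectives differ only by linear functions.
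- Theorem 4.6 applies to every deterministic implementation of (1.3) whose accepted steps do not increase $F$, including the Wolfe methods of [9, 10, 19]. Trial points of the line search count as calls, and the output is the last accepted iterate. For $m\ge2$, no choice of $\ell_k$, $\beta_k$ and line search brings the worst case of such a method below order $LR/\varepsilon$.

## 5. Closing remarks

We have determined the order of the deterministic first-order complexity of finding an $\varepsilon$-critical point of a smooth convex VOP, in terms of the distance to its solution set. The best worst-case value of $\|u\|$ after $N$ calls has order $LR/N^2$ for one objective, $LR/N^{7/6}$ for two, and $LR/N$ for three or more. A weight-free method can therefore exploit the mere existence of good weights, but it cannot match a method that knows them.

The lower bounds use a number of variables proportional to the number of calls, and they are proved only for deterministic methods. Algorithm 2 needs $L$ and $R$, and we make no claim about its numerical performance. Randomized methods and problems of fixed dimension are left for further study.
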